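# The Error Floor of Byzantine Defenses Built on the Spatial-Temporal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCut defends federated learning by analysing a spatial-temporal graph, which records the pairwise distances between client updates within every round. This paper determines how accurate such defenses can be. We consider all methods that combine uploaded gradients linearly, with coefficients computed from the whole history of this graph. Let at most $f=\alpha K$ of $K\ge 2f+3$ clients be Byzantine, let the benign clients share a smooth, $\mu$-strongly convex objective, and let their gradient noise be independent with a known variance bound $\sigma^2$. For $\alpha\le1/3$, the minimax squared error, in the worst case over dimensions, converges to exactly
$$\frac{\sigma^2}{\mu^2}\cdot\frac{f}{K(K-f)}$$
as the number of rounds grows. For $\alpha>1/3$ the second factor becomes $\frac{K-f}{4K(K-2f)}$, up to a relative error of $\frac1{4(K-2f)^2}$. If local gradients may deviate from their mean by a known amount $\kappa$, the floor is $\Theta\big(\alpha^2\kappa^2+\alpha\sigma^2/(K-2f)\big)/\mu^2$. The noise lower bound comes from colluders whose identity is independent of the graph. The upper bound comes from a polynomial-time rule based on fractional matchings, whose proved rate of approach to the floor is slow.

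## 1 Introduction

Federated learning trains a model from updates uploaded by many clients, and a single Byzantine client can ruin their average [2]. Many defenses therefore compare the updates with one another and keep those that agree. Colluders can evade a single-round comparison by hiding a small, persistent bias in the gradient noise [3, 4]. Gu, Fan, Tang and Yang [1] responded with FedCut, which accumulates the similarity graphs of all rounds into a *spatial-temporal graph* and selects clients by a normalized cut. Their convergence theorem states a residual squared error $\Gamma/\mu^2$ with $\Gamma=\tilde O(\sigma^2+\kappa^2+\alpha^2\kappa^2)$.

We ask how small $\Gamma$ can be made by *any* use of this graph. There are two difficulties. First, the graph tracks each client for the whole run, so the known noise lower bound for memoryless methods does not apply. Other forms of history remove the noise term entirely. Second, a matching defense must withstand attackers who build a good record before striking, or who discredit benign clients along with themselves.

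Write $m=K-f$ and $r=K-2f$. The answer is governed by
$$
\Phi=\begin{cases}\dfrac{f}{Km},&\alpha\le 1/3,\\[2mm] \dfrac{m}{4Kr},&1/3<\alpha<1/2.\end{cases}\tag{1}
$$
We make three contributions, all for smooth, strongly convex objectives.

- First, every method that combines updates linearly using the graph has worst-case squared error at least $\sigma^2\Phi/\mu^2$ in dimension $K+1$, up to a factor $1-1/(4r^2)$ when $\alpha>1/3$ (Theorem 1). For SGD with weighted averaging, a positive floor persists under IID Gaussian noise in every dimension (Theorem 2).
- Second, for $r\ge3$ and known $\sigma,\kappa$, we construct a rule, PairMatch, that asymptotically attains $\Gamma=(\sigma\sqrt\Phi+11\alpha\kappa)^2$ (Theorems 3 and 4). It needs no separation between benign and malicious updates.
- Finally, we show that FedCut itself does not attain this floor. With mean aggregation and exact $k$-means, two attackers can make its error arbitrarily large (Proposition 2).

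## 2 Related work

**Lower bounds.** Karimireddy, He and Jaggi [4] proved a noise floor of order $\alpha\sigma^2$ after $T$ rounds when $f\ge4(1+\log T)$. It holds for methods that are invariant under relabelling the clients separately in each round, which excludes FedCut. Ruan, Wang and Liu [8] show that the standard analysis of robust SGD is tight by constructing an adversarial aggregator, so their bound does not constrain the best rule. Bareilles et al. [9] bound single-round robustness coefficients. Heterogeneity causes a floor for all algorithms [5], and Theorem 1(b) is a routine adaptation of that argument. We know of no earlier noise floor for rules with unlimited, labelled distance history.

**Defenses using history.** Accumulated gradients [6] and client momentum [4, 7] make the noise term vanish. They add up a client's updates from different rounds *before* comparing clients. The spatial-temporal graph compares first and accumulates afterwards. Table 1 shows the effect of this order.

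| Information used | Noise term in $\Gamma$ |
|---|---|
| No client identities across rounds | $\Omega(\alpha\sigma^2)$ for $f\gtrsim\log T$ [4] |
| All same-round distances, with identities | $\Theta(\alpha\sigma^2/(K-2f))$ (this paper) |
| Each client's updates summed across rounds | $0$ [4, 6, 7] |

*Table 1: Noise floors for three kinds of information.*

**Attacks on similarity measures.** Baruch et al. [3] hide perturbations within the benign variance. Wang, Hu and Zou [10] use the fact that very different models can receive the same similarity score to attack particular defenses. Our constructions control all distances in all rounds at once.

**Correlation tests and matchings.** The closest precedent for our defense is the Byzantine agreement protocol of Huang, Pettie and Zhu [11]. It detects suspiciously correlated pairs and lowers their weights along a fractional matching. We use the same principle, with a balanced matching whose level sets are akin to the matching skeleton of [12]. The sharp inequality for these weights (Proposition 3) is the new step. Our variance estimates combine Grubbs's three-instrument estimator [13] with Siegel's repeated median [14].

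## 3 Preliminary

### 3.1 Federated Learning

The clients are split into a benign set $H$ and a Byzantine set $B$, with $|B|\le f$ and $1\le f<K/2$. The goal is to find the minimizer $w^*\in\mathbb R^d$ of $F=|H|^{-1}\sum_{i\in H}F_i$. In round $t=0,\dots,T-1$, benign client $i$ uploads $g_i^t=\nabla F_i(w^t)+\xi_i^t$. We write $\mathbb E_t$ for expectation given everything before round $t$. A bar denotes an average, as in $\bar\xi_H$.

**Assumption 1.** $\|\nabla F_i(w)-\nabla F(w)\|\le\kappa$ for all $w$ and $i\in H$.

**Assumption 2.** Given the past, the $\xi_i^t$, $i\in H$, are independent and centered, and $\mathbb E_t\|\xi_i^t\|^2\le\sigma^2$.

**Assumption 3.** $F$ is $L$-smooth and $\mu$-strongly convex.

These are Assumptions 1, 3 and 4 of [1], with independent sampling made explicit. Our $\sigma$ is their $\sigma_0$.

### 3.2 Byzantine Attack

As in [1], the attackers know the method, see the benign updates and upload arbitrary vectors. The set $B$ is fixed during training. The analysis in [1] adds a *separation assumption*: each malicious update is within $\kappa$ of $\nabla F$, or farther than a large multiple of $\kappa$. Each of our hard instances satisfies it for its own value of $\kappa$. Our defense does not use it.

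### 3.3 Methods Based on the Spatial-Temporal Graph

The snapshot of round $t$ is $G^t=(\|g_i^t-g_j^t\|)_{i,j}$. It carries the same information as the Gaussian-kernel adjacency matrix of [1], for any bandwidth.

**Definition 1.** A *graph method* produces iterates
$$w^{t+1}=w^0-\sum_{s\le t}\sum_{i=1}^Kc_{t,s,i}\,g_i^s .$$
The real coefficients $c_{t,s,i}$ are arbitrary measurable functions of $G^0,\dots,G^t$, the problem parameters and an independent random seed.

An *averaging method* is the special case $w^{t+1}=w^t-\eta_t\hat g^t$ with $\hat g^t=\sum_ia_i^tg_i^t$, where $a^t$ is a probability vector computed from the same information and the $\eta_t$ are deterministic.

**Remark 1.** SGD with FedCut, Krum, Multi-Krum, the geometric median or $k$-means filtering is an averaging method. Graph methods also allow server momentum, negative weights and retroactive reweighting. Coordinate-wise rules, cosine similarities, trusted server data and client momentum are outside the definition.

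## 4 Failure Cases Shared by All Graph Methods

All proofs are in the Appendix.

### 4.1 Colluders with a Constant Graph

Define
$$\varphi(s)=\frac{s(m+s)}{m(r+2s)^2},\qquad \Phi_{\mathbb Z}=\max_{s\in\{1,\dots,f\}}\varphi(s).$$

**Proposition 1.** *The maximum of $\varphi$ over real $s\in(0,f]$ is $\Phi$, and $\alpha/(4r)\le\Phi\le\alpha/r$. If $\alpha\le1/3$, then $\Phi_{\mathbb Z}=\Phi$. In all cases $\Phi_{\mathbb Z}\ge(1-\frac1{4r^2})\Phi$.*

**Theorem 1.** *Fix a graph method, a horizon $T$ and a dimension $d\ge K+1$. There are instances satisfying Assumptions 1–3, and attacks, such that:*

*(a) $\kappa=0$ and $\mathbb E\|w^T-w^*\|^2\ge\|w^0-w^*\|^2=\sigma^2\Phi_{\mathbb Z}/\mu^2$;*

*(b) $\sigma=0$ and $\mathbb E\|w^T-w^*\|^2\ge\|w^0-w^*\|^2=\alpha^2\kappa^2/\mu^2$.*

**Remark 2.** In (a), the benign updates form a regular simplex. A group of $s$ colluders extends it to a larger regular simplex, always in the same direction. The other $f-s$ colluders upload mirror images of benign updates. For $\alpha\le1/3$ the best choice is $s=f$. Beyond one third, the maximizer of $\varphi$ drops below $f$, which explains the two cases in (1).

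### 4.2 Colluders under IID Gaussian Noise

A floor remains without client-specific noise, high dimension or a special starting point.

**Theorem 2.** *Let $d\ge1$, let $F_i(w)=\frac\mu2\|w-w^*\|^2$, and let the benign noise be IID $\mathcal N(0,\sigma^2I/d)$ with $\sigma>0$. Let $B$ be a uniformly random set of $f$ clients. There is an attack under which $(G^t)_{t\ge0}$ is independent of $B$ and has exactly its attack-free law. Under this attack, every averaging method with $0\le\eta_t\le1/\mu$ satisfies*
$$\big(\mathbb E\|w^T-w^*\|^2\big)^{1/2}\ge(1-\pi_T)\frac{\sigma\sqrt{f/(Km)}}{2\mu(1+\chi)}-\pi_T\|w^0-w^*\|,$$
*where $\pi_T=\prod_{t<T}(1-\mu\eta_t)$ and $\chi=\sqrt{6\ln(4K)/d}$.*

**Remark 3.** No detector that reads the graph identifies these colluders better than chance, however long it observes them.

### 4.3 Failure Case of FedCut

**Proposition 2.** *Run FedCut [1, Algorithms 1–3] with a finite list of bandwidths, exact $k$-means and mean aggregation. Let $K\ge5$, $f=2$ and $\kappa=\sigma=0$. For every large enough $T$ and then every large enough $R$, some attack makes the error of the last aggregate equal to $R/(K-1)$.*

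**Remark 4.** The bound in [1, Theorem 2] does not depend on $R$. It therefore needs a further hypothesis that excludes attackers who change their behaviour over time. We do not rely on it.

## 5 PairMatch: Attaining the Floor

PairMatch maintains a set $S$ of active clients and a *conflict graph* $\mathcal C$ on $S$. With high probability, no benign client leaves $S$ and no conflict joins two benign clients.

### 5.1 Weights from a Conflict Graph

A fractional matching assigns numbers $x_e\ge0$ to the edges of $\mathcal C$ so that every residual $\tau_i=1-\sum_{e\ni i}x_e$ is nonnegative. Choose one that minimizes $\sum_i\tau_i^2$. Write $\tau(A)=\sum_{i\in A}\tau_i$ and set
$$a_i=\tau_i/\tau(S).\tag{2}$$
Call $c\in\mathbb R^S$ an *admissible contrast* if $\sum_ic_i=0$ and its support contains no edge of $\mathcal C$.

**Proposition 3.** *Suppose $H\subseteq S$ and no edge of $\mathcal C$ lies inside $H$. Then $\tau(S)\ge r$ and $\sum_{i\in H}(1-\tau_i)\le f$. Suppose further that $y\in\mathbb R^S$ and $A_0,A_1,A_2\ge0$ satisfy $|y_i|\le A_0$ on $H$, and*
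$$\langle c,y\rangle\le A_2\|c\|_2+A_1\|c\|_1$$
*for all admissible contrasts $c$. Then*
$$\sum_{i\in B\cap S}a_iy_i\le A_2\sqrt\Phi+3\alpha\,(A_1+A_0/2).$$

### 5.2 Detection of Conflicts

Benign noise is uncorrelated across clients. When $\kappa=0$, the accumulated squared distance between two benign clients is therefore close to $v_i+v_j$, where $v_i$ is the accumulated variance of client $i$. A pair that violates this relation is declared in conflict.

Let $\nu=\sqrt{\sigma^2+\kappa^2}>0$ and $\lambda=T^{1/7}$.

**Algorithm 1 (PairMatch).** Start with all clients active, no conflicts, no strikes, uniform weights, $\Delta_{ij}=0$ and $\ell=0$. In each round:

1. Increase $\ell$ by one. Choose as *pivot* the client $p$ whose $m$-th smallest distance to the $K$ updates, its own included, is least. If $|S|<m$ or $\tau(S)=0$, output $g_p$ and skip the remaining steps.
2. If some $i\in S$ has $\|g_i-g_p\|>\lambda\nu$, give each such $i$ a strike. Delete from $S$ and $\mathcal C$ all clients with more than $17KT/\lambda^2$ strikes. Output $g_p$ and go to step 4.
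3. Otherwise add $\|g_i-g_j\|^2$ to $\Delta_{ij}$ for all $i,j\in S$. Put $\theta=\ell\kappa^2+20K^2\nu^2T/\lambda$ and
$$v_i=\min\Big\{\ell\sigma^2+\theta,\ \operatorname*{med}_{k\in S\setminus\{i\}}\ \operatorname*{med}_{l\in S\setminus\{i,k\}}\frac{\Delta_{ik}+\Delta_{il}-\Delta_{kl}}2\Big\}.$$
Add to $\mathcal C$ every non-edge $\{i,j\}$ with $|\Delta_{ij}-v_i-v_j|>8\theta$. If an edge was added, output $g_p$. If not, *accept* the round and output $\sum_{i\in S}a_ig_i$.
4. If $S$ or $\mathcal C$ changed, end the current *epoch*: reset $\Delta$ and $\ell$ to zero and recompute (2).

The output is $\hat g^t$, and all its weights depend only on the graph. A round costs $O(K^2d+K^3)$ operations, as in FedCut. In addition, a convex quadratic program is solved at most $K^2$ times in the whole run.

## 6 Convergence Analysis

In this section $r\ge3$. We write $\varepsilon_T=C\nu K^4T^{-1/14}$, where $C$ is a sufficiently large absolute constant.

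**Theorem 3.** *Under Assumptions 1 and 2 and any attack, the conditional bias $b^t=\mathbb E_t\hat g^t-\nabla F(w^t)$ of PairMatch satisfies*
$$\Big(\frac1T\sum_{t<T}\mathbb E\|b^t\|^2\Big)^{1/2}\le\sigma\sqrt\Phi+11\alpha\kappa+\varepsilon_T .$$

**Theorem 4.** *Under Assumptions 1–3 and any attack, PairMatch with $\eta_t=1/(L+\mu t)$ satisfies*
$$\mathbb E\|w^T-w^*\|^2\le\frac{L\|w^0-w^*\|^2}{\mu T}+\frac{(\sigma\sqrt\Phi+11\alpha\kappa+\varepsilon_T)^2}{\mu^2}.$$

Fix $D\ge\max\{\sigma\sqrt\Phi,\alpha\kappa\}/\mu$. Let $\mathcal R_T$ be the infimum over graph methods of the worst-case value of $\mathbb E\|w^T-w^*\|^2$. The worst case ranges over all dimensions, all attacks, and all instances satisfying Assumptions 1–3 with $\|w^0-w^*\|\le D$. Proposition 1 and Theorems 1 and 4 give the main result.

**Corollary 1.** *For $K\ge2f+3$,*
$$\max\{\sigma^2\Phi_{\mathbb Z},\alpha^2\kappa^2\}\le\mu^2\liminf_{T\to\infty}\mathcal R_T\le\mu^2\limsup_{T\to\infty}\mathcal R_T\le(\sigma\sqrt\Phi+11\alpha\kappa)^2 .$$
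*Both outer expressions are $\Theta(\alpha^2\kappa^2+\alpha\sigma^2/r)$. If $\kappa=0$ and $\alpha\le1/3$, then $\mathcal R_T\to\sigma^2f/(\mu^2K(K-f))$.*

**Remark 5.** For $K=100$ and $f=30$, the main setting of [1], the floor with $\kappa=0$ is exactly $3\sigma^2/(700\mu^2)$.

## 7 Discussion and Conclusion

The residual term $\sigma^2+\kappa^2+\alpha^2\kappa^2$ stated for FedCut can be lowered to order $\alpha^2\kappa^2+\alpha\sigma^2/(K-2f)$ using the same graph, and no graph method can lower it further. For $\alpha$ bounded away from $1/2$, distance history gains a factor of order $K$ over the memoryless noise floor. Removing the rest requires leaving the class, for instance by comparing updates across rounds.

PairMatch serves to identify the limit, and we have not tested it experimentally. It needs $f,\sigma,\kappa$ and $T$, and its guarantee is informative only for very large $T$. Four questions remain open: the optimal rate of approach, the sharp constant when $\kappa>0$, the cases $r\in\{1,2\}$, and the rounding gap between $\Phi_{\mathbb Z}$ and $\Phi$.

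## Appendix: Proof

Throughout, $z_i^t=g_i^t-\nabla F(w^t)$ for every client, and $\delta^t=\hat g^t-\nabla F(w^t)$. We omit $t$ when it is clear.

### A.1 Proof of Proposition 1

Put $x=s/(r+2s)$, which ranges over $(0,\alpha]$. Since $2m-r=K$,
$$\varphi(s)=x^2\Big(\frac1s+\frac1m\Big)=\frac xr\Big(1-\frac{Kx}m\Big).$$
This parabola peaks at $x_*=m/(2K)$, with value $m/(4Kr)$. If $\alpha\le1/3$, then $x_*\ge\alpha$, so the maximum is $\varphi(f)=f/(Km)$.

Otherwise the maximum is at $s_*=mr/(2f)\in(r/2,f)$. A nearest integer $s$ satisfies $r/2\le s\le f$, and
$$\Big|\frac x{x_*}-1\Big|=\frac{r|s-s_*|}{s_*(r+2s)}\le\frac1{2r}.$$
The bound on $\Phi_{\mathbb Z}$ follows from $\varphi(s)/\Phi=1-(1-x/x_*)^2$.

Finally, $r\Phi/\alpha$ equals $r/m\in[\frac12,1]$ in the first case and $m/(4f)\in[\frac14,\frac12]$ in the second. ∎

### A.2 Proof of Theorem 1

**(a)** *The instance.* Choose an integer $s$ with $\varphi(s)=\Phi_{\mathbb Z}$. Set
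$$n=r+2s,\qquad\gamma=\sigma\sqrt{1/s+1/m},\qquad\beta=\gamma s/n=\sigma\sqrt{\varphi(s)}.$$
Split the clients into a *core* $Q$ of size $n$ and two *wings* of size $f-s$. Pair each client of one wing with a twin in the other. Let $B$ consist of a uniformly random $s$-subset $P\subset Q$ and an independent, uniformly random wing. Then $|B|=f$.

Let $e_1,\dots,e_K,u$ be orthonormal, and put $w^*=w^0+(\beta/\mu)u$. Benign client $i$ has loss $\frac\mu2\|w-x\|^2$ and samples $x$ uniformly from $\{w^*\pm(\sigma/\mu)e_i\}$. Thus $\nabla F_i(w)=\mu(w-w^*)$ and $z_i=\pm\sigma e_i$. The attackers choose
$$z_b=\bar z_H+\sigma(e_b-\bar e_P)+\gamma u\quad(b\in P),\qquad z_{i'}=2\bar z_Q-z_i,$$
where $i'$ is the twin of the benign wing client $i$.

*The graph is deterministic.* Squared distances inside $H$ and inside $P$ equal $2\sigma^2$. For $i\in H$ and $b\in P$, orthogonality gives
$$\|z_i-z_b\|^2=\sigma^2(1-1/m)+\sigma^2(1-1/s)+\gamma^2=2\sigma^2 .$$
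So the core and the benign wing form a regular simplex. Put $y_i=z_i-\bar z_Q$. Computing in the congruent simplex $(\sigma e_i)$ shows that $\langle y_i,y_k\rangle$ equals

- $\sigma^2(\mathbf 1_{i=k}-1/n)$ within the core,
- $\sigma^2(\mathbf 1_{i=k}+1/n)$ within the benign wing,
- $0$ between the core and the benign wing.

Since $y_{i'}=-y_i$, the Gram matrix of all $K$ vectors is unchanged when the wings are exchanged. Hence $G^t$ depends neither on $B$ nor on the noise.

*Every client has the same bias.* A core client has $\langle u,z_i\rangle=\gamma$ with probability $s/n$, and $0$ otherwise. A wing client has $\langle u,z_i\rangle=2\gamma s/n$ with probability $1/2$, and $0$ otherwise. In both cases $\mathbb E\langle u,z_i\rangle=\beta$.

Condition on the seed, so that all coefficients of the method are constants. For every $i$ and $t$,
$$\mathbb E\langle u,g_i^t\rangle=\mu\,\mathbb E\langle u,w^t-w^*\rangle+\beta=\mu\,\mathbb E\langle u,w^t-w^0\rangle .$$
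By induction, $\mathbb E\langle u,w^t-w^0\rangle=0$ for all $t$. Jensen's inequality gives $\mathbb E\|w^T-w^*\|^2\ge\beta^2/\mu^2$. Average over the seed, and fix a value of $B$ for which the bound holds.

**(b)** Let three groups of sizes $f,r,f$ upload $\mu(w-w^0)+yu$, with $y=-\kappa m/K$, $0$ and $\kappa m/K$ respectively. Either outer group may be the Byzantine one. The two choices give $\nabla F(w)=\mu(w-w^0)\pm\alpha\kappa u$, and in both every update is within $\kappa$ of $\nabla F$. The transcripts are identical and the minimizers are $2\alpha\kappa/\mu$ apart. One choice therefore has expected squared error at least $\alpha^2\kappa^2/\mu^2$. ∎

### A.3 Proof of Theorem 2

*The attack.* Fix a unit vector $u$. Put $\omega^2=\sigma^2(1/f+1/m)$ and $M=(1+\chi)\omega$. In each round the attackers draw their own IID noise vectors $\xi_b$ from the benign law and compute
$$v=\bar\xi_B-\bar\xi_H\sim\mathcal N(0,\omega^2I/d).$$
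Using fresh randomness, they draw a sign $\epsilon$ with conditional mean $\min\{1,\|v\|/M\}$. They choose an orthogonal matrix $O$, as a measurable function of $(v,\epsilon)$, with $Ov=\epsilon\|v\|u$. They then set $z_b=\bar\xi_H+O(\xi_b-\bar\xi_H)$.

*The law of the graph.* Define $\zeta_b=\xi_b$ on $B$, and $\zeta_i=\bar\xi_H+O^\top(\xi_i-\bar\xi_H)$ on $H$. Condition on $B$ and the past. The array $(\xi_i-\bar\xi_H)_{i\in H}$ is orthogonally invariant and independent of $(\bar\xi_H,(\xi_b)_{b\in B},\epsilon)$. Hence $(\zeta,\epsilon)$ has the same conditional law as $(\xi,\epsilon)$.

In particular, the $\zeta_i^t$ of all rounds are IID Gaussian and independent of $B$ and the seed. Every client satisfies $z_i=\bar\zeta_H+O(\zeta_i-\bar\zeta_H)$, so $G^t$ is the distance matrix of $\zeta^t$. This proves the first claim.

*The bias.* Let $x=\sum_ia_i\zeta_i-\bar\zeta_H$ and $\tilde v=v\min\{1,M/\|v\|\}$. We have $O^\top u=\epsilon v/\|v\|$ and $v=\bar\zeta_B-\bar\zeta_H$. The weights depend only on the $\zeta$'s and the seed. Averaging over $\epsilon$ gives
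$$\mathbb E\langle u,\delta\rangle=\mathbb E\langle\tilde v,x\rangle/M .$$

Write $x=\alpha v+(\sum_ia_i\zeta_i-\bar\zeta)$, where $\bar\zeta$ averages all $K$ clients. The second summand is determined by the $\zeta$'s and the seed. Given these, $v$ has mean zero because $B$ is uniform. Therefore $\mathbb E\langle v,x\rangle=\alpha\omega^2$.

Next, $\|x\|\le2\max_i\|\zeta_i\|$, so $\mathbb E\|x\|^2\le4K\sigma^2$. Gaussian concentration gives $\Pr(\|v\|>\omega+y)\le e^{-dy^2/(2\omega^2)}$ for $y\ge0$. Hence
$$\mathbb E\|v-\tilde v\|^2\le\int_0^\infty2y\,e^{-d(\chi\omega+y)^2/(2\omega^2)}\,\mathrm dy\le2\omega^2e^{-d\chi^2/2}=\frac{2\omega^2}{(4K)^3}.$$
Since $\alpha\omega=\sigma\sqrt{f/(Km)}\ge\sigma/K$, Cauchy–Schwarz yields
$$|\mathbb E\langle v-\tilde v,x\rangle|\le\frac{\sigma\omega}{2K}\le\frac{\alpha\omega^2}2.$$
Thus $\mathbb E\langle u,\delta^t\rangle\ge\beta:=\alpha\omega/(2(1+\chi))$ in every round.

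The numbers $q_t=\mathbb E\langle u,w^t-w^*\rangle$ therefore satisfy $q_{t+1}\le(1-\mu\eta_t)q_t-\eta_t\beta$. It follows that $q_T\le\pi_Tq_0-(1-\pi_T)\beta/\mu$, which implies the stated bound. ∎

### A.4 Proof of Proposition 2

Let $u$ be a unit vector. Client 1 always uploads $\nabla F+Ru$. Client 2 uploads $\nabla F$ until the last round, in which it copies client 1. All other clients are benign and upload $\nabla F$.

In each round the updates take two values. As $R\to\infty$, for every bandwidth in the list, the normalized adjacency matrix tends to the orthogonal projector onto vectors that are constant on the two groups. Its spectrum is $(1,1,0,\dots,0)$. For large $R$, FedCut therefore selects $c=2<K/2$ clusters and declares no mimic colluders.

The temporal average in the last round tends to $(1-1/T)\Pi+\Pi'/T$. Here $\Pi$ is the projector for the partition $\{1\},\{2,\dots,K\}$, and $\Pi'$ is the projector for the last round. For large $T$ and $R$, the top two-dimensional eigenspace is arbitrarily close to the range of $\Pi$.

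The rows of an orthonormal basis of that range, normalized or not, take exactly two values: one for client 1 and one for all others. Exact 2-means thus returns $\{2,\dots,K\}$ as the largest cluster. Its mean is $\nabla F+Ru/(K-1)$. ∎

### A.5 Proof of Proposition 3

Write $B$ for $B\cap S$. Every edge at a benign vertex ends in $B$, so
$$\sum_{H}(1-\tau_i)\le\sum_B(1-\tau_i)\le f.$$
Since $|H|-|B|\ge r$, this gives
$$\tau(S)\ge r+2\tau(B).\tag{3}$$

*Level sets.* For $\vartheta>0$, let $U_\vartheta=\{i:\tau_i\ge\vartheta\}$ and $P_\vartheta=B\cap U_\vartheta$. Let $N_\vartheta$ be the set of neighbours of $U_\vartheta$.

No edge joins two vertices with positive residuals, since raising $x_e$ would lower $\sum\tau_i^2$. Hence each $j\in N_\vartheta$ has $\tau_j=0$. Moreover, $x_{jk}>0$ implies $k\in U_\vartheta$. Otherwise, take a neighbour $i\in U_\vartheta$ of $j$. Then $\tau_k<\tau_i$, and moving a little mass from $jk$ to $ji$ would lower the objective.

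Each benign vertex of $N_\vartheta$ thus sends a full unit of mass into $P_\vartheta$, and
$$|H\cap N_\vartheta|\le\sum_{P_\vartheta}(1-\tau_i).\tag{4}$$

*Choice of a level.* Among the nonempty sets $P_\vartheta$, choose $P=P_{\vartheta_0}$ to maximize
$$\beta=\frac{\sum_P\tau_iy_i}{r+2\tau(P)}.$$
If there is no such set, or if $\beta\le0$, then $\sum_Ba_iy_i\le0$ and we are done. Otherwise the lowest level and (3) give $\sum_Ba_iy_i\le\beta$, so it suffices to bound $\beta$.

For $\vartheta\ge\vartheta_0$ we have $\sum_{P_\vartheta}\tau_i(y_i-2\beta)\le r\beta$, with equality at $\vartheta_0$. Subtracting,
$$\sum_{i\in P:\ \tau_i<\vartheta}\tau_i(y_i-2\beta)\ge0 .$$
Integrating against $\mathrm d\vartheta/\vartheta^2$ over $[\vartheta_0,1]$ yields
$$\sum_P(1-\tau_i)(y_i-2\beta)\ge0.\tag{5}$$

*The contrast.* Put
$$W=\tau(P),\quad J=|P|-W,\quad n=r+2W,\quad k=\frac{n+2J}{m+W},\quad p=\frac nW-k,\quad q=2-k.$$
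Since $n+2J\le K<2m$, we have $0<k<2<n/W$, so $p,q>0$. Also $pW+qJ=k(m-J)$.

Let $H_0=H\setminus N_{\vartheta_0}$. By (4), $|H_0|\ge m-J>0$. Define
$$c_i=p\tau_i+q(1-\tau_i)\ \text{ on }P,\qquad c_i=-\frac{k(m-J)}{|H_0|}\ \text{ on }H_0,$$
and $c_i=0$ elsewhere. The entries sum to zero and $P\cup H_0$ contains no edge, so $c$ is admissible.

Set $\Omega=pn+2qJ$. Expanding, and using $m+W-n-J=f-|P|$,
$$\Omega=\frac{n^2}W+4J-\frac{(n+2J)^2}{m+W}=\frac1{\varphi(W)}+\frac{4J(f-|P|)}{m+W}\ge\frac1\Phi .$$
By convexity of the square,
$$\|c\|_2^2\le p^2W+q^2J+k^2(m-J)=p(n-kW)+q(2-k)J+k(pW+qJ)=\Omega .$$

Further, $\|c\|_1=2\sum_Pc_i=2(pW+qJ)$. This is at most $\Omega$ because $n\ge2W$, and at most $2\sqrt{f\Omega}$ by Cauchy–Schwarz. Hence
$$\|c\|_1/\Omega\le\min\{1,2\sqrt{f\Phi}\}\le3\alpha ,$$
where for $\alpha\le1/3$ we used $2\sqrt{f\Phi}=2\alpha/\sqrt{1-\alpha}$.

Finally, (5) and the hypotheses give
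$$\Omega\beta\le\sum_Pc_iy_i\le\langle c,y\rangle+A_0\|c\|_1/2\le A_2\sqrt\Omega+(A_1+A_0/2)\|c\|_1 .$$
Dividing by $\Omega$ completes the proof. ∎

### A.6 Proof of Theorem 3

Rescale so that $\nu=1$. Let $Z_t=\max_{i\in H}\|z_i^t\|$. Then $\mathbb E_t\|z_i\|^2\le1$ on $H$, and $\mathbb E_tZ_t^2\le K$.

**Step 1: deterministic facts.** A ball of radius $2Z$ around a benign update contains at least $m$ updates. The same is therefore true for the pivot, and one of those updates is benign because $m>f$. Thus $\|z_p\|\le3Z$. In every round,
$$\|\delta^t\|\le\lambda+3Z_t,\qquad\mathbb E_t\|\delta^t\|^2\le(\lambda+3\sqrt K)^2.\tag{6}$$

At most $K(17KT/\lambda^2+1)$ rounds issue a strike, and at most $\binom K2$ rounds add an edge. Together these number at most $N:=18K^2T/\lambda^2$. There are at most $K^2$ epochs.

**Step 2: a good event.** For distinct $i,j\in H$, consider the following sequences indexed by $t$. The bounds on $X_{ij}$ and $Y_{ij}$ use independence.

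| Sequence | Bound on absolute conditional mean | Bound on conditional variance | Tolerance |
|---|---|---|---|
| $\mathbf 1\{4Z>\lambda\}$ | $16K/\lambda^2$ | $16K/\lambda^2$ | $KT/\lambda^2$ |
| $X_{ij}=\langle z_i,z_j\rangle$ | $\kappa^2$ | $1$ | $T/\lambda$ |
| $Y_{ij}=\lvert X_{ij}\rvert\mathbf 1\{\lvert X_{ij}\rvert>\lambda\}$ | $1/\lambda$ | $1$ | $T/\lambda$ |
| $R_i=\min\{\lVert z_i\rVert^2,16\lambda^2\}$ | $1$ | $16\lambda^2$ | $T/\lambda$ |

Subtract the conditional mean from each term. Let $\mathcal E$ be the event that all partial sums of these centered sequences stay within their tolerances in absolute value. Doob's maximal inequality and a union bound give $\Pr(\mathcal E^c)=O(K^2\lambda^4/T)$.

**Step 3: on $\mathcal E$, no benign client is deleted and no benign pair is in conflict.** A benign client receives a strike only when $4Z>\lambda$. This happens at most $17KT/\lambda^2$ times, so it is never deleted.

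For conflicts, we use induction on the round. While the claim holds, $|S|\ge m$ and $\tau(S)\ge r$, so the exit in line 1 of Algorithm 1 is not taken. Consider an execution of line 3. The current epoch so far is an interval of $\ell$ rounds. Let $\mathcal J$ be the set of those included in $\Delta$. At most $N$ are omitted.

For distinct benign $i,j$, put $P_{ij}=\sum_{\mathcal J}X_{ij}$ and $Q_i=\sum_{\mathcal J}\|z_i\|^2$. We have $|X_{ij}|\le\lambda+Y_{ij}$ and $\sum_{t<T}Y_{ij}\le2T/\lambda$. Summing over the interval and removing the omitted rounds gives
$$|P_{ij}|\le\ell\kappa^2+2T/\lambda+\lambda N+2T/\lambda\le\theta .$$

In a round of $\mathcal J$ we have $\|z_i-z_j\|\le2\lambda$. If $\|z_i\|>4\lambda$, this forces $X_{ij}\ge\|z_i\|^2/2>\lambda$. So $\|z_i\|^2\le R_i+2Y_{ij}$ throughout $\mathcal J$, and
$$Q_i\le\ell+6T/\lambda\le\ell\sigma^2+\theta.\tag{7}$$

Now $\Delta_{ij}=Q_i+Q_j-2P_{ij}$. For distinct benign $i,k,l$, it follows that
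$$\tfrac12(\Delta_{ik}+\Delta_{il}-\Delta_{kl})=Q_i-P_{ik}-P_{il}+P_{kl},$$
which is within $3\theta$ of $Q_i$. Since $r\ge3$, we have $m-2>f$, so benign indices form a strict majority in both medians. Together with (7), this gives $|v_i-Q_i|\le3\theta$. Hence $|\Delta_{ij}-v_i-v_j|\le8\theta$, and no benign pair is added.

**Step 4: one epoch.** Put $V^2=T^{-1}\sum_t\mathbb E\|b^t\|^2$, which is finite by (6). Define
$$\Xi=\sum_t\|b^t\|^2(Z_t+1)^2,\qquad M=\max_{i\in H,\ t<T}\Big|\sum_{s\le t}\langle b^s,\xi_i^s\rangle\Big|,\qquad\rho=2M+\sqrt{N\Xi}.$$
The vector $b^t$ is determined before round $t$. Hence $\mathbb E\Xi\le4KTV^2$, and Doob's $L^2$ inequality gives $\mathbb EM^2\le4KTV^2$. Therefore
$$\mathbb E\rho=O(K^{3/2}TV/\lambda).\tag{8}$$

Work on $\mathcal E$. Take an epoch of length $\ell_e$ with a nonempty set $\mathcal A$ of accepted rounds. Put
$$\theta_e=\ell_e\kappa^2+20K^2T/\lambda,\qquad E_e^2=\sum_{\mathcal A}\|b^t\|^2,\qquad y_i=\sum_{\mathcal A}\langle b^t,z_i^t\rangle .$$
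At the last accepted round, $\Delta$ is a sum over exactly $\mathcal A$, and every non-edge passes the test. For an admissible contrast $c$, therefore,
$$
\begin{aligned}
\sum_{\mathcal A}\Big\|\sum_ic_iz_i^t\Big\|^2&=-\frac12\sum_{i\ne j}c_ic_j\Delta_{ij}\\
&\le\sum_ic_i^2v_i+4\theta_e(\|c\|_1^2-\|c\|_2^2)\\
&\le\ell_e\sigma^2\|c\|_2^2+4\theta_e\|c\|_1^2 .
\end{aligned}
$$
By Cauchy–Schwarz, the contrast hypothesis of Proposition 3 holds with $A_2=\sigma E_e\sqrt{\ell_e}$ and $A_1=2E_e\sqrt{\theta_e}$.

For $i\in H$, split $y_i=y_i'+y_i''$, where
$$y_i'=\sum_{\mathcal A}\langle b^t,\nabla F_i(w^t)-\nabla F(w^t)\rangle,\qquad y_i''=\sum_{\mathcal A}\langle b^t,\xi_i^t\rangle .$$
Then $|y_i'|\le\kappa E_e\sqrt{\ell_e}$ and $\sum_Hy_i'=0$. The set $\mathcal A$ is an interval with at most $N$ rounds removed, and $\|\xi_i\|\le Z+1$, so $|y_i''|\le\rho$. We may thus take $A_0=\kappa E_e\sqrt{\ell_e}+\rho$.

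Moreover, $\sum_Ha_iy_i'=-\sum_H(1-\tau_i)y_i'/\tau(S)$. The first part of Proposition 3 and the bound $\sum_H a_i\le1$ give
$$\sum_Ha_iy_i'\le\min\{1,f/r\}\,\kappa E_e\sqrt{\ell_e}\le3\alpha\kappa E_e\sqrt{\ell_e}.$$
Add the benign and Byzantine contributions, using $\sqrt{\theta_e}\le\kappa\sqrt{\ell_e}+K\sqrt{20T/\lambda}$. This gives
$$\sum_{\mathcal A}\langle b^t,\delta^t\rangle=\sum_ia_iy_i\le(\sigma\sqrt\Phi+11\alpha\kappa)E_e\sqrt{\ell_e}+3KE_e\sqrt{20T/\lambda}+2\rho.\tag{9}$$

**Step 5: summation.** We have $TV^2=\mathbb E\sum_t\langle b^t,\delta^t\rangle$. On $\mathcal E$, the rounds that are not accepted output the pivot and contribute at most $3\sqrt{N\Xi}\le3\rho$.

Let $E^2=\sum_t\|b^t\|^2$, so that $\mathbb EE\le\sqrt TV$. By Cauchy–Schwarz, $\sum_eE_e\sqrt{\ell_e}\le\sqrt TE$ and $\sum_eE_e\le KE$. Summing (9) and using (8),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\langle b^t,\delta^t\rangle\Big]\le TV\Big(\sigma\sqrt\Phi+11\alpha\kappa+O(K^2\lambda^{-1/2}+K^{7/2}\lambda^{-1})\Big).$$
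By Cauchy–Schwarz and (6), the complement of $\mathcal E$ contributes at most
$$TV(\lambda+3\sqrt K)\sqrt{\Pr(\mathcal E^c)}=TV\cdot O(K^{3/2}\lambda^3T^{-1/2}).$$
If $V=0$ there is nothing to prove. Otherwise divide by $TV$ and substitute $\lambda=T^{1/7}$. ∎

### A.7 Proof of Theorem 4

Let $D_t=\mathbb E\|w^t-w^*\|^2$ and $n_t=L/\mu+t=1/(\mu\eta_t)$. Since $\eta_t\le1/L$, the map $w\mapsto w-\eta_t\nabla F(w)$ is $(1-1/n_t)$-Lipschitz, and it fixes $w^*$. By (6), $\delta^t-b^t$ is conditionally centered with second moment at most $\Lambda^2=\nu^2(\lambda+3\sqrt K)^2$. The triangle inequality and convexity of the square give
$$D_{t+1}\le\Big(1-\frac1{n_t}\Big)D_t+\frac{\mathbb E\|b^t\|^2}{\mu^2n_t}+\frac{\Lambda^2}{\mu^2n_t^2}.$$
Multiply by $n_t$ and telescope, using $n_t-1=n_{t-1}$ and $n_{T-1}\ge T$:
$$D_T\le\frac{LD_0}{\mu T}+\frac1{\mu^2T}\sum_{t<T}\mathbb E\|b^t\|^2+\frac{\Lambda^2(1+\ln T)}{\mu^2T}.$$
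Apply Theorem 3 to the middle term. The last term is $O(K\nu^2T^{-5/7}(1+\ln T))/\mu^2$, and it is absorbed by enlarging the constant in $\varepsilon_T$. ∎
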